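\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[The curse of dimensionality for smooth stable manifolds]{The curse of dimensionality for smooth stable manifolds in control theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note studies how many local evaluations of the data are needed to solve an infinite horizon optimal control problem at one state. We consider the most favourable case: the stable manifold of the Hamiltonian system is the graph of $\nabla V$ over a convex domain, and the derivatives of the data and of $\nabla V$ up to a fixed order are bounded independently of the dimension $d$. There are two results. First, we construct single-input problems of this kind, with settling time $O(d^2)$, on which every randomized black-box algorithm needs $e^{\Omega(d)}$ evaluations to find the optimal cost to a fixed absolute accuracy, the sign of the optimal feedback, or a nearly optimal control. Hence the curse of dimensionality persists when there are no caustics and every state has exactly one stabilizing extremal. Second, when the relevant optimal trajectories stay away from the boundary, continuation along the stable manifold finds the cost and the costate with a number of evaluations that is independent of $d$ and polynomial in the settling time, the inverse accuracy and the sensitivity $\kappa$ of the optimal closed loop. Our examples show that a power of $\kappa$ cannot be avoided.
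\end{abstract}
\maketitle

\section{Introduction}

The optimal feedback of a nonlinear system is determined by the gradient of a solution of a Hamilton-Jacobi (HJ) equation, and this solution almost always has to be computed. The size of a grid grows exponentially with the dimension $d$ of the state. Many methods therefore do without a full grid: power series \cite{Lukes}, max-plus expansions \cite{McE}, Hopf-type formulas \cite{DO,CDOY}, characteristics \cite{KW,YD}, and neural networks trained on characteristics \cite{NGK}.

For infinite horizon problems, the characteristics of interest fill the stable manifold of an equilibrium of the associated Hamiltonian system \cite{vdS}. Sakamoto and van der Schaft \cite{SvdS} approximate this manifold by an iteration. Chen and Zhu \cite{CZ} iterate only near the equilibrium, integrate backward by a symplectic scheme, and fit a function $p(x)$ to the resulting curves. In \cite{Chen} the fit is a neural network, with a view to high-dimensional systems. Such a fit presupposes that the stable manifold is a graph over the region of interest. A single characteristic can be integrated at a cost polynomial in $d$. So it is natural to ask whether the graph property, together with good bounds on the graph, removes the curse of dimensionality.

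The usual lower bounds do not answer this question. An optimization problem is commonly made hard by hiding a narrow well in its cost \cite{NY}. In a control problem, a well that captures a distant trajectory creates competing extremals, and this is exactly what the graph property excludes. Exponential lower bounds are also known for dynamic programming with Lipschitz data \cite{CT}, for a discounted Bellman equation at one state \cite{One}, and for Markov decision processes whose optimal action values are linear in given features \cite{WAS}. The last result is the closest to ours in spirit, since it too imposes structure on the solution. These works concern discrete time. To our knowledge, no exponential lower bound was known for the value at one point of a uniformly smooth solution of an HJ equation.

In this note we show that the answer is negative (Theorem \ref{t:lower} below). We construct control-affine problems with one input and quadratic control cost whose stable manifold is a graph over the whole domain. The derivatives of the data and of this graph, up to any prescribed order, are bounded independently of $d$, and the settling time is $O(d^2)$. Nevertheless, any algorithm which learns the data through local evaluations needs exponentially many of them to solve the problem at a single state. We also identify a quantity that does control the cost. If the optimal closed loop amplifies small perturbations of the state by at most a factor $\kappa$, then a continuation method needs a number of evaluations that is polynomial in $\kappa$, the settling time and the inverse accuracy, and independent of $d$ (Theorem \ref{t:upper} below). The two theorems together show that the worst-case cost in high dimension is bounded above and below by powers of $\kappa$ (Remark \ref{r:sharp}).

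The lower bound uses a chain of random vectors, each of which is disclosed only to a query that contains the preceding one. This device comes from the complexity theory of optimization \cite{NY,WS,CDHS}. Exponentially long hidden paths were used for fixed points and local search in \cite{HPV,HY}, and traversing a path by recursive doubling goes back to \cite{Sav,Ben}. The new point is that one strongly convex step of dynamic programming can double the distance covered along the chain, with no loss in the size or the smoothness of the value function. Thus $n$ steps cover $2^n$ links without forming a caustic. The upper bound combines classical tools, namely Newton continuation \cite{AG} and the decoupling of linear boundary value problems \cite{AMR}.

The rest of the note has the following plan. Section \ref{s:HJ} fixes the class of problems. Section \ref{s:lower} states the lower bound, and Section \ref{s:upper} gives the continuation algorithm and its cost. The hard problems are constructed in Section \ref{s:example}. Both theorems are proved in the Appendix.

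\section{The Hamilton-Jacobi equation and the graph property}\label{s:HJ}

Let $\Omega\subset\R^d$ be an open convex set containing $0$. Consider
\begin{equation}\label{e:ocp}
\dot x=f(x)+g(x)u,\qquad J(x(0),u)=\int_0^\infty\Big(q(x)+\frac12|u|^2\Big)dt,
\end{equation}
where $f,g,q$ are $C^\infty$ on $\Omega$, $f(0)=0$, $q(0)=0$, $D^2q(0)>0$, and $q(x)>0$ for $x\ne0$. A control is \emph{admissible} if its trajectory stays in $\Omega$ and tends to $0$. With $R=gg^T$, the HJ equation is
\begin{equation}\label{e:HJ}
H(x,\nabla V)=0,\qquad H(x,p)=p^Tf(x)-\frac12p^TR(x)p+q(x).
\end{equation}
Write $z=(x,p)$ and $X_H=(H_p,-H_x)$. The \emph{stable manifold} $\Lambda$ is the set of points whose forward orbit under $\dot z=X_H(z)$ stays in $\Omega\times\R^d$ and tends to $(0,0)$.

Vectors carry the Euclidean norm, and multilinear maps carry the induced operator norm. We write $\|\Phi\|_\ell=\max_{0\le i\le \ell}\sup\|D^i\Phi\|$, where the supremum is over the domain under consideration. In these norms the product rule and the chain rule give estimates that do not depend on the dimension.

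Fix an integer $\ell\ge3$, numbers $B,T,\kappa\ge1$, and a state $x_*\in\Omega$.

\medskip
{\bf Assumption 1:} Equation \eqref{e:HJ} has a solution $V\in C^\infty(\Omega)$ with $V(0)=0$ and $\nabla V(0)=0$. For the closed loop $F=f-R\nabla V$, the matrix $DF(0)$ is Hurwitz. The flow $\varphi_t$ of $F$ maps $\Omega$ into itself for $t\ge0$, and $\varphi_t(x)\to0$ for every $x\in\Omega$.

\medskip
{\bf Assumption 2:} On $\Omega$, the norms $\|f\|_\ell$, $\|g\|_\ell$, $\|q\|_\ell$ and $\|\nabla V\|_\ell$ are at most $B$.

\medskip
{\bf Assumption 3:} For every $\xi$ on the segment $[0,x_*]$ and all $s,t\ge0$,
\[
\dist(\varphi_t(\xi),\partial\Omega)\ge1,\qquad
|\varphi_{T+t}(\xi)|\le Be^{-t/B},\qquad
\|D\varphi_t(\varphi_s(\xi))\|\le\kappa .
\]

\medskip
We call $T$ the \emph{settling time} and $\kappa$ the \emph{sensitivity}. The following standard fact (cf. \cite{vdS,SvdS}) explains the meaning of Assumption 1.

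\begin{lemma}\label{l:graph}
Under Assumption 1, $V(x)$ is the least cost of an admissible control, the optimal feedback is $u_{\rm opt}=-g^T\nabla V$, and $\Lambda=\{(x,\nabla V(x))\,|\,x\in\Omega\}$.
\end{lemma}

\begin{proof}
Along any trajectory, $\frac{d}{dt}V+q+\frac12|u|^2=\frac12|u+g^T\nabla V|^2$. This gives the first two claims. The symplectic change of variables $\bar p=p-\nabla V(x)$ turns $H$ into $\bar p^TF-\frac12\bar p^TR\bar p$. Hence the Hamiltonian system becomes
\begin{equation}\label{e:tri}
\dot x=F(x)-R(x)\bar p,\qquad \dot{\bar p}=-DF(x)^T\bar p+O(|\bar p|^2).
\end{equation}
So the set $\bar p=0$ lies in $\Lambda$. Along an orbit in $\Lambda$, the second equation can be read as a linear equation for $\bar p$ whose matrix tends to $-DF(0)^T$. A suitable positive definite quadratic form of $\bar p$ is then eventually nondecreasing. Since $\bar p\to0$, we get $\bar p\equiv0$.
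\end{proof}

In particular, exactly one stabilizing extremal starts at each state, and it is globally optimal.

\section{The cost of a smooth stable manifold: lower bound}\label{s:lower}

An \emph{algorithm} is given $\Omega$, $x_*$ and the constants in Assumptions 2 and 3. It learns about the data through \emph{queries}. A query at any point $x\in\Omega$ returns the germ of $(f,g,q)$ at $x$, and thus all derivatives at $x$. Queries may be adaptive and randomized, and all other computation is free. This model includes the methods of \cite{SvdS,CZ,Chen} when they are carried out by quadrature and ODE solvers. It also includes shooting, collocation, and the minimization of sampled residuals.

\begin{theorem}\label{t:lower}
There is an absolute constant $\varepsilon_0>0$, and for each $\ell\ge3$ there are constants $B,C,n_0$, with the following property. Let $n\ge n_0$ and $d\ge Cn$. Then there is a finite family of problems \eqref{e:ocp} in dimension $d$, with a scalar input and with common $\Omega$, $g$ and $x_*$, which satisfy Assumptions 1-3 with
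\[
B,\qquad T=Cn^2,\qquad \kappa=C^n .
\]
Consider any one of the following tasks:
\begin{enumerate}
\item[(i)] to find $V(x_*)$ with error at most $\varepsilon_0$;
\item[(ii)] to find the sign of $u_{\rm opt}(x_*)$, a number of modulus at least $1/(C\sqrt n)$;
\item[(iii)] to find an admissible control $u(\cdot)$ with $J(x_*,u)\le V(x_*)+\varepsilon_0$.
\end{enumerate}
An algorithm that performs this task with probability at least $2/3$ on every member of the family makes at least $2^{n-1}$ queries in the worst case.
\end{theorem}

The family is described in Section \ref{s:example}, and the proof is given in the Appendix.

\begin{remark}
With $n=\lfloor d/C\rfloor$, the bound is $e^{\Omega(d)}$ and the settling time is $O(d^2)$. We stress two differences from lower bounds for the approximation of smooth functions. Only one value of $V$ is requested, and the absolute accuracy does not depend on $d$. Since $V(x_*)=O(d^2)$ in our family, the corresponding relative accuracy is of order $d^{-2}$.
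\end{remark}

\begin{remark}
The open convex set $\Omega$ is diffeomorphic to $\R^d$. Transporting the family by a fixed diffeomorphism that preserves $0$ gives equally hard problems on $\R^d$ whose entire stable manifold is a graph over $\R^d$. The bounds in Assumptions 2 and 3 refer to the original coordinates.
\end{remark}

\section{Computation of the stable manifold by continuation}\label{s:upper}

We next show that the problem is tractable in every dimension when $\kappa$ and $T$ are moderate. In this section, $C$ denotes constants depending only on $B$.

\subsection{Structure of the linearized problem}
The matrix $P=D^2V(0)$ is the unique stabilizing solution of the Riccati equation
\begin{equation}\label{e:Ric}
PDf(0)+Df(0)^TP-PR(0)P+D^2q(0)=0,
\end{equation}
see \cite{LR}. So it is determined by one query. For $\xi\in[0,x_*]$, let $z^\xi(t)=(\varphi_t(\xi),\nabla V(\varphi_t(\xi)))$ be the orbit in $\Lambda$ that starts over $\xi$.

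\begin{lemma}\label{l:lin}
Suppose that Assumptions 1-3 hold. Let $S\ge T$ and $\delta=Be^{-(S-T)/B}$, and suppose that $\kappa^2S\delta$ is smaller than a suitable constant depending on $B$. Then every Lipschitz curve $\zeta=(\zeta_x,\zeta_p):[0,S]\to\R^{2d}$ satisfies $\sup|\zeta|\le C\kappa^2S^2\Delta$, where
\[
\Delta=|\zeta_x(0)|+\operatorname{ess\,sup}|\dot\zeta-DX_H(z^\xi)\zeta|+|\zeta_p(S)-P\zeta_x(S)| .
\]
\end{lemma}

\begin{proof}
Put $\bar\zeta=\zeta_p-D^2V(\varphi_t(\xi))\zeta_x$. By \eqref{e:tri},
\[
\dot\zeta_x=DF\,\zeta_x-R\bar\zeta+O(\Delta),\qquad \dot{\bar\zeta}=-DF^T\bar\zeta+O(\Delta).
\]
We solve the second equation backward from $S$ and the first one forward from $0$. The transition matrices involved are $D\varphi_{t-s}(\varphi_s(\xi))$, $t\ge s$, and their transposes. Hence
\[
\sup|\bar\zeta|\le\kappa|\bar\zeta(S)|+C\kappa S\Delta,\qquad
\sup|\zeta_x|\le C\kappa^2S|\bar\zeta(S)|+C\kappa^2S^2\Delta .
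\]
Moreover $|\bar\zeta(S)|\le\Delta+B\delta\sup|\zeta_x|$. The term containing $\delta$ can be absorbed, and the claim follows.
\end{proof}

\subsection{Computation procedure}\label{s:proc}
Given $0<\varepsilon\le1$, let
\begin{equation}\label{e:par}
S=C_0\Big(T+\log\frac\kappa\varepsilon\Big),\quad r=\frac{c_0\varepsilon}{\kappa^2S^2},\quad
N=\Big\lceil\frac S{r^2}\Big\rceil,\quad h=\frac SN,\quad K=\Big\lceil\frac{C_0\kappa T}{r}\Big\rceil .
\end{equation}
For $\mathbf z=(z_0,\dots,z_N)$ with $z_i=(x_i,p_i)$, the midpoint rule leads to the residual
\[
\mathcal G_\xi(\mathbf z)=\Big(x_0-\xi,\ \Big[\frac{z_{i+1}-z_i}h-X_H\Big(\frac{z_i+z_{i+1}}2\Big)\Big]_{0\le i<N},\ p_N-Px_N\Big).
\]

\emph{Step 1. Start at the equilibrium.} Solve \eqref{e:Ric} and set $\mathbf z=0$.

\emph{Step 2. Move the initial state to $x_*$.} For $\nu=1,\dots,K$, put $\xi=\nu x_*/K$ and replace $\mathbf z$ by $\mathbf z-D\mathcal G_\xi(\mathbf z)^{-1}\mathcal G_\xi(\mathbf z)$.

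\emph{Step 3. Read off the result.} Return the costate $p_0$ and the cost
\[
\tilde V=h\sum_{i<N}\Big(q(x_i)+\frac12|g(x_i)^Tp_i|^2\Big).
\]

\begin{theorem}\label{t:upper}
There are constants $c_0,C_0,C$, depending only on $B$, such that under Assumptions 1-3 the procedure is well defined and
\[
|p_0-\nabla V(x_*)|\le\varepsilon,\qquad |\tilde V-V(x_*)|\le\varepsilon .
\]
It uses the derivatives of $f,g,q$ of order at most two, at no more than
\[
C\kappa^7\big(T+\log(\kappa/\varepsilon)\big)^8\varepsilon^{-3}
\]
points, for every dimension $d$.
\end{theorem}

\begin{remark}
Each Newton step is a block banded linear system, so the arithmetic in Step 2 is $O(d^3)$ per query. If the optimal closed loop is nonexpansive in a Riemannian metric whose eigenvalues lie in $[1,\chi]$, one may take $\kappa=\sqrt\chi$.
\end{remark}

\begin{remark}\label{r:sharp}
Take $B,C$ from Theorem \ref{t:lower}, and let $\kappa$ be large, $T=C\log^2\kappa$ and $d\ge C\log\kappa$. By the two theorems, the worst-case number of queries needed to find $V(x_*)$ within $\varepsilon_0$ lies between $\kappa^{c_1}$ and $\kappa^8$, for some $c_1=c_1(\ell)>0$. Thus a power of $\kappa$ is both sufficient and necessary. We have not tried to optimize the exponents.
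\end{remark}

\section{Example}\label{s:example}

We now construct the family in Theorem \ref{t:lower}. Here and in the proof of that theorem, $C$ and the constants in $O(\cdot)$ depend only on $\ell$.

Fix a smooth nondecreasing function $\lambda$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\nu=1,2,3$, let $\beta_\nu(t)=\lambda(10t-\nu)$, so that $\beta_\nu$ rises from $0$ to $1$ on $[\nu/10,(\nu+1)/10]$. Fix $0<\rho\le1/50$ with
\begin{equation}\label{e:rho}
4\rho\max\{\sup|\beta_3'|,\ \sup|\beta_3''|\}\le1/4,
\end{equation}
and set $\varepsilon_0=\rho/2$. Let $\pi(t)=-2t\,(1-\lambda(2|t|/\rho-1))$. Then $\pi(t)=-2t$ for $|t|\le\rho/2$, $\pi(t)=0$ for $|t|\ge\rho$, and $|\pi|\le2\rho$.

\subsection{A chain of keys and the doubling step}
Let $L=2^n$ and $m=\lceil256n/\rho^2\rceil$. A member of the family is specified by unit vectors $s_0,\dots,s_L\in\{\pm m^{-1/2}\}^m$, called \emph{keys}. We require that $s_0=m^{-1/2}(1,\dots,1)$, that $s_L=\varsigma s_0$ with $\varsigma=\pm1$, and that
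\begin{equation}\label{e:sep}
|s_i\cdot s_{i'}|\le1/10\qquad(0\le i<i'<L).
\end{equation}
A \emph{register} is a vector $w=(k,a,\mu)\in\R^m\times\R^m\times\R$. We use the convex sets
\begin{align*}
\mathcal Y_0&=[-3m^{-1/2},3m^{-1/2}]^m,& \mathcal Z_0&=\mathcal Y_0\times\mathcal Y_0\times[-1,1],\\
\mathcal Y&=\{y\in\R^m\,|\,\dist(y,\mathcal Y_0)<1\},& \mathcal Z&=\mathcal Y\times\mathcal Y\times(-2,2).
\end{align*}
Every vector in $\mathcal Y$ has norm at most $4$. For $0\le i<L$ put
\[
\chi_i(k)=1-\beta_1(|k-s_i|),\quad \psi_i(k)=1-\beta_2(|k-s_i|),\quad \omega_i(k)=1-\beta_3(|k-s_i|).
\]
Then $\psi_i=1$ on the support of $\chi_i$, and $\omega_i=1$ on the support of $\psi_i$. By \eqref{e:sep}, the supports of the $\omega_i$ are disjoint. For $0\le j\le n$, let $\mathcal I_j$ be the set of multiples of $2^j$ in $[0,L)$, and define
\begin{equation}\label{e:W}
W_j(w)=\mu\sum_{i\in\mathcal I_j}\chi_i(k)\,\pi(a\cdot s_{i+2^j}).
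\end{equation}
On $\mathcal Z$ we have $|W_j|\le4\rho$. On the other hand, $\nabla_aW_j(s_i,0,1)=-2s_{i+2^j}$ for $i\in\mathcal I_j$. So $W_j$ is small, but its gradient displays the key that lies $2^j$ places ahead.

For $1\le j\le n$ we define a transition $\Phi_j(w,y)\in\R^{2m+1}$ and a cost $E_j(w,y)$, where $y\in\R^m$. If $\omega_i(k)=0$ for all $i\in\mathcal I_j$, put $\Phi_j=0$ and $E_j=\frac12|y|^2$. Otherwise let $i\in\mathcal I_j$ be the index with $\omega_i(k)\ne0$, write $s=s_{i+2^{j-1}}$ and $c=y\cdot s$, and put
\begin{equation}\label{e:Phi}
\begin{aligned}
\Phi_j&=\omega_i(k)\left[\begin{array}{c}
(1-\beta_2(c))\,s_i+\beta_2(c)\,s\\
(1-\beta_2(c))\,y+\beta_2(c)\,a\\
(1-\beta_1(c))\,\psi_i(k)+\beta_3(c)\,\mu\chi_i(k)
\end{array}\right],\\
E_j&=\frac12|y|^2+\psi_i(k)^2-\psi_i(k)\big(2c+\pi(c)\big).
\end{aligned}
\end{equation}
These maps are smooth. At most one index $i$ contributes near any point. Hence the derivatives of $W_j,\Phi_j,E_j$ of each fixed order are bounded on $\mathcal Z\times\mathcal Y$, independently of $n$, $j$ and the keys. The two terms in the last row of $\Phi_j$ are never both nonzero. By convexity,
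\begin{equation}\label{e:into}
\Phi_j(\mathcal Z\times\mathcal Y)\subset\mathcal Z,\qquad \Phi_j(\mathcal Z_0\times\mathcal Y_0)\subset\mathcal Z_0 .
\end{equation}
The following identity is the core of the construction.

\begin{lemma}\label{l:double}
Let $Q_j=E_j+W_{j-1}\circ\Phi_j$. In the notation of \eqref{e:Phi},
\begin{equation}\label{e:Q}
Q_j(w,y)=\frac12|y|^2-2\psi_i(k)\,c+\psi_i(k)^2+\beta_3(c)\,W_j(w),
\end{equation}
and $Q_j=\frac12|y|^2$ if there is no such index $i$. For $w\in\mathcal Z$, the function $Q_j(w,\cdot)$ is strongly convex, and
\begin{equation}\label{e:Bell}
\min_{y\in\R^m}\Big\{\frac12|y|^2+Q_j(w,y)\Big\}=W_j(w).
\end{equation}
\end{lemma}

\begin{proof}
If there is no index $i$, or if $\psi_i(k)=0$, then $W_j(w)$ and the last component of $\Phi_j$ vanish, and all claims are clear. So let $\psi_i(k)\neq0$. Then $\omega_i(k)=1$, and there are three cases.

If $c<0.2$, then $\Phi_j=(s_i,y,(1-\beta_1(c))\psi_i)$. Since $\beta_1\pi=0$, we get $W_{j-1}\circ\Phi_j=\psi_i\pi(c)$. If $0.2\le c\le0.3$, the last component of $\Phi_j$ vanishes, and so does $W_{j-1}\circ\Phi_j$. If $c>0.3$, then $\Phi_j=(s_{i+2^{j-1}},a,\beta_3(c)\mu\chi_i)$, and hence
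\[
W_{j-1}\circ\Phi_j=\beta_3(c)\,\mu\chi_i\,\pi(a\cdot s_{i+2^{j-1}+2^{j-1}})=\beta_3(c)W_j(w).
\]
In all three cases $W_{j-1}\circ\Phi_j=\psi_i\pi(c)+\beta_3(c)W_j$, which gives \eqref{e:Q}.

By \eqref{e:rho}, $D_y^2Q_j\ge\frac34I_m$. The function minimized in \eqref{e:Bell} is $|y-\psi_is|^2+\beta_3(c)W_j$. If $W_j(w)\neq0$, then $\psi_i=1$, and $\beta_3(c)=1$ for $y$ near $s$. So in any case $y=\psi_is$ is a critical point, and the value there is $W_j(w)$.
\end{proof}

Note that \eqref{e:Phi} does not involve $s$ where $|c|<\rho/2$. In that region the force $2\psi_is$ in \eqref{e:Q}, which pulls $y$ toward $s$, comes entirely from the future cost $W_{j-1}$.

\subsection{The control system}\label{s:system}
The state is $x=(\theta,\hat x)$ with $\hat x=(w^0,w^1,y)$. It consists of a clock $\theta$, two registers, and $y\in\R^m$, so its dimension is $5m+3$. Let $\tau\ge2$ and $M\ge1$ be parameters, to be fixed in the Appendix, and put
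\[
\theta_j=2+j(2\tau+m),\qquad \Omega=(-1,\theta_n)\times\mathcal Z\times\mathcal Z\times\mathcal Y .
\]
Let $\lambda_*(t)=\lambda(2t-1)$. The clock counts down according to
\[
\dot\theta=-v(\theta),\qquad v(\theta)=(1-\lambda_*(\theta))\,\theta+\lambda_*(\theta).
\]
Thus $v=1$ for $\theta\ge1$, and $v=\theta$ for $\theta\le1/2$. The solution of \eqref{e:HJ} will have the form
\begin{equation}\label{e:VU}
V(x)=M\int_0^\theta v(t)\,dt+U(\theta,\hat x).
\end{equation}

In the \emph{terminal region} $\theta\le2$ we set
\begin{equation}\label{e:term}
\begin{gathered}
\dot{\hat x}=-(1-\lambda_*(\theta))\hat x,\qquad g=0,\\
U=\frac12(1-\lambda_*(\theta))|\hat x|^2+\lambda_*(\theta)W_0(w^0),\qquad q=-f\cdot\nabla V.
\end{gathered}
\end{equation}

For $1\le j\le n$, \emph{stage $j$} is the region $\theta_{j-1}\le\theta\le\theta_j$. In this stage we write $w=w^{j\bmod2}$ and denote the other register by $w'$. As the clock decreases, the stage runs through three phases, of lengths $\tau$, $m$ and $\tau$. In each phase, $\sigma$ denotes the time that remains in it, that is, $\theta$ minus the lower endpoint of the phase.

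Fix $b\in C_c^\infty(0,1)$, symmetric about $1/2$, with $b(1/2)>0$ and $\int b^2=1$. With $e_1,\dots,e_m$ the standard basis of $\R^m$, let
\[
\alpha(\sigma)=\lambda_*(\sigma)\lambda_*(\tau-\sigma),\qquad \gamma(\sigma)=\sum_{\nu=1}^mb(\sigma-\nu+1)\,e_\nu .
\]
In order of time, the phases are
\begin{equation}\label{e:phases}
\begin{array}{lll}
\mbox{reset:}&\dot y=-\alpha(\sigma)y,&q=M,\\[2pt]
\mbox{control:}&\dot y=\gamma(\sigma)u,&q=M,\\[2pt]
\mbox{write:}&\dot w'=\alpha(\sigma)(\Phi_j(w,y)-w'),\quad&q=M+b(\sigma)^2E_j(w,y).
\end{array}
\end{equation}
The components of $\hat x$ that are not listed stay constant. Near every interface, including $\theta=2$, we have $\dot{\hat x}=0$ and $q=M$. Hence $f,g,q$ are smooth on $\Omega$.

The state $x_*$ is the point in the control phase of stage $n$ with
\begin{equation}\label{e:xstar}
\sigma=m-\tfrac12,\qquad w=(s_0,\tfrac\rho2s_0,1),\qquad w'=0,\qquad y=0 .
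\end{equation}

To reach a dimension $d>5m+3$, we add coordinates $\tilde x$ in the open unit ball, with $\dot{\tilde x}=-\tilde x$ and with $\tilde x=0$ at $x_*$. We then add $|\tilde x|^2$ to $q$ and $\frac12|\tilde x|^2$ to $V$. These coordinates affect none of the arguments and are omitted from now on.

\subsection{The solution of the Hamilton-Jacobi equation}\label{s:sol}
Put
\[
\eta(\sigma)=\exp\Big(-\int_0^\sigma\alpha\Big),\qquad \eta_*=\eta(\tau)\le e^{2-\tau},\qquad G(\sigma)=\int_0^\sigma\gamma\gamma^T .
\]
The matrix $G(\sigma)$ is diagonal, and it increases from $0$ to $G(m)=I_m$. Let $U_j(w,w',y)$ denote $U$ at $\theta=\theta_j$, with the register $w^{j\bmod 2}$ listed first. Thus $U_0(w,w',y)=W_0(w)$. Given $U_{j-1}$, we define $U$ on stage $j$ by going backward in time.

In the write phase,
\begin{equation}\label{e:Uw}
U=E_j(w,y)\int_0^\sigma b^2+U_{j-1}\big(\Phi_j(w,y)+\eta(\sigma)(w'-\Phi_j(w,y)),\,w,\,y\big).
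\end{equation}
Let $\tilde Q_j(w,w',y)$ be this function at $\sigma=\tau$. In the control phase,
\begin{equation}\label{e:Uc}
U=\frac12p^TG(\sigma)p+\tilde Q_j(w,w',y^*),
\end{equation}
where $y^*$ and $p$ solve
\begin{equation}\label{e:imp}
y^*+G(\sigma)p=y,\qquad p=\nabla_y\tilde Q_j(w,w',y^*).
\end{equation}
Let $\tilde U_j(w,w',y)$ be the function \eqref{e:Uc} at $\sigma=m$. In the reset phase,
\begin{equation}\label{e:Ur}
U=\tilde U_j(w,w',\eta(\sigma)y).
\end{equation}

If $\eta_*$ were zero, Lemma \ref{l:double} would give $\tilde Q_j=Q_j$ and $U_j=W_j$. We show in the Appendix that for a suitable $\tau=O(n)$ these identities hold up to $2^{-n}$, together with their derivatives. In particular $V(x_*)$ reveals $s_L$, although the data disclose the keys only one after another.

\section{Conclusion}
We have shown that a stable manifold can be a uniformly smooth graph and still require exponentially many evaluations of the data at a single state. Hence smoothness of the value function and uniqueness of the extremals cannot, by themselves, justify a black-box method in high dimension, even for a polynomial settling time. Some further property is needed. A polynomial bound on the sensitivity of the optimal closed loop is sufficient, and the worst-case cost does grow like a power of this sensitivity.

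The lower bound concerns $C^\infty$ data that are accessed through local evaluations. It says nothing about algorithms that exploit a given formula for the data. Our examples are also underactuated, and we do not know whether the bound holds for $g=I_d$.

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{t:lower}}
Throughout the proof, $n$ is sufficiently large.

\medskip
\emph{Firstly, we solve \eqref{e:imp}.} Suppose that $\tilde Q_j$ is smooth on $\mathcal Z\times\mathcal Z\times\mathcal Y$ and that
\begin{equation}\label{e:small}
\delta:=\|\tilde Q_j-Q_j\|_{\ell+1}\le\tfrac14m^{-1/2}.
\end{equation}
Suppress $w,w'$ and put $A(y)=y-\nabla_y\tilde Q_j(y)$. By \eqref{e:Q},
\[
A=\big(2\psi_i-\beta_3'(c)W_j\big)s-\nabla_y(\tilde Q_j-Q_j),
\]
where the first term is absent if there is no index $i$. By \eqref{e:rho} and \eqref{e:small}, $A$ takes values in $\mathcal Y_0$, and $\|D_yA\|\le1/2$. Equation \eqref{e:imp} reads
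\begin{equation}\label{e:fix}
y^*=(I_m+G)^{-1}\big(y+GA(y^*)\big).
\end{equation}
The right side is a contraction in $y^*$ with constant $1/4$. Each of its coordinates is a convex combination of the corresponding coordinates of $y$ and $A(y^*)$. Since $\mathcal Y_0$ is a cube, the right side takes values in the closed convex set
\[
\{y'\,|\,\dist(y',\mathcal Y_0)\le\dist(y,\mathcal Y_0)\}\subset\mathcal Y.
\]
So \eqref{e:imp} has a unique solution $y^*\in\mathcal Y$.

The Jacobian $I_m+G-GD_yA$ has an inverse of norm at most $2$. The derivatives of $G(\sigma)$ are bounded in operator norm, and $\|\tilde Q_j\|_{\ell+1}\le C$. By the implicit function theorem, $y^*$ and $p$ are smooth functions of $(\sigma,\hat x)$, with $\|y^*\|_\ell+\|p\|_\ell\le C$. Differentiating \eqref{e:Uc} and using $dy^*=dy-G\,dp-G'p\,d\sigma$, we find
\begin{equation}\label{e:env}
\nabla_{\hat x}U=(\nabla\tilde Q_j)(w,w',y^*),\qquad \nabla_yU=p,\qquad \partial_\sigma U=-\frac12(\gamma\cdot p)^2 .
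\end{equation}
Hence \eqref{e:HJ} holds in the control phase, and $\|\nabla U\|_\ell\le C$ there.

Next consider the curve $y(t)=y^*+G(\sigma-t)p$ for $0\le t\le\sigma$. Each of its coordinates lies between those of $y$ and $y^*$, and so between those of $y$ and $A(y^*)$. Therefore
\begin{equation}\label{e:dist}
\dist(y(t),\mathcal Y_0)\le\dist(y,\mathcal Y_0).
\end{equation}
By uniqueness in \eqref{e:imp}, $y^*$ and $p$ are constant along this curve. Since $\dot y=-\gamma\gamma^Tp$, it is the closed-loop trajectory.

\medskip
\emph{Secondly, we verify \eqref{e:small} for all stages.} Let $\delta_j=\|U_j-W_j\|_{\ell+1}$, where $W_j$ is evaluated at the first argument of $U_j$. Then $\delta_0=0$. By \eqref{e:Uw}, $\tilde Q_j-Q_j$ is a sum of two terms. The first is $U_{j-1}-W_{j-1}$ composed with a map that has bounded derivatives and, by \eqref{e:into}, takes values in $\mathcal Z\times\mathcal Z\times\mathcal Y$. The second is
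\[
W_{j-1}\big(\Phi_j+\eta_*(w'-\Phi_j)\big)-W_{j-1}(\Phi_j).
\]
Since $\|W_{j-1}\|_{\ell+2}\le C$, we obtain
\begin{equation}\label{e:rec1}
\|\tilde Q_j-Q_j\|_{\ell+1}\le C(\delta_{j-1}+\eta_*).
\end{equation}

Now assume \eqref{e:small} and take $G=I_m$. For $w\in\mathcal Z$ and $y\in\R^m$, let $Y(w,y)$ be the solution of $Y+\nabla_yQ_j(w,Y)=y$, and put
\[
\bar U_j(w,y)=\frac12|Y-y|^2+Q_j(w,Y).
\]
By strong convexity and \eqref{e:Q}, $Y$ exists for all $y\in\R^m$, and its derivatives of each fixed positive order are bounded. For $y\in\mathcal Y$ we have $Y\in\mathcal Y$, by the first step applied to $Q_j$. By \eqref{e:Bell}, $\bar U_j(w,0)=W_j(w)$.

Equation \eqref{e:imp} can be rewritten as
\[
y^*=Y\big(w,\ y-\nabla_y(\tilde Q_j-Q_j)(w,w',y^*)\big).
\]
Since $\|y^*\|_\ell\le C$, the term subtracted from $y$ has $\|\cdot\|_\ell$-norm at most $C\delta$. Hence $\|y^*-Y\|_\ell\le C\delta$. By \eqref{e:env},
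\[
\nabla\tilde U_j-\nabla\bar U_j=\big[(\nabla Q_j)(w,y^*)-(\nabla Q_j)(w,Y)\big]+\big(\nabla(\tilde Q_j-Q_j)\big)(w,w',y^*),
\]
and the right side has $\|\cdot\|_\ell$-norm at most $C\delta$. The extra derivative needed in these two estimates falls only on $Y$ and $Q_j$, so no derivative of $\tilde Q_j$ is lost. Also $\tilde U_j=\frac12|y^*-y|^2+\tilde Q_j(w,w',y^*)$, which gives $|\tilde U_j-\bar U_j|\le C\delta$. Thus $\|\tilde U_j-\bar U_j\|_{\ell+1}\le C\delta$.

We have $U_j=\tilde U_j(w,w',\eta_*y)$ and $\|\bar U_j(w,\eta_*y)-\bar U_j(w,0)\|_{\ell+1}\le C\eta_*$. Together with \eqref{e:rec1}, this shows that \eqref{e:small} implies
\begin{equation}\label{e:rec2}
\delta_j\le C(\delta_{j-1}+\eta_*).
\end{equation}
Let $C_1\ge1$ be a constant for which both \eqref{e:rec1} and \eqref{e:rec2} hold. It does not depend on $\tau$. Choose $\tau=2+n\log(4C_1)$, so that $\eta_*\le(4C_1)^{-n}$. Since $2^{-n}\le\frac14m^{-1/2}$, induction on $j$ shows that \eqref{e:small} holds at every stage and that
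\begin{equation}\label{e:close}
\max\{\|\tilde Q_j-Q_j\|_{\ell+1},\ \delta_j\}\le(2C_1)^j\eta_*\le2^{-n}\qquad(1\le j\le n).
\end{equation}

\medskip
\emph{Thirdly, we check Assumptions 1-3.} The formulas for $U$ agree at the interfaces and do not depend on $\theta$ near them. So $V$ is smooth on $\Omega$. In the write phase, the arguments of $U_{j-1}$ in \eqref{e:Uw} are constant along the flow, and hence $f\cdot\nabla V=-M-b^2E_j=-q$. In the reset phase, $\eta(\sigma)y$ is constant along the flow, and hence $f\cdot\nabla V=-M=-q$. With \eqref{e:term} and \eqref{e:env}, this proves \eqref{e:HJ} on $\Omega$.

For $\theta\le1/2$ we have $F(x)=-x$, $V=\frac12(M\theta^2+|\hat x|^2)$ and $q=M\theta^2+|\hat x|^2$. For $\theta\ge1/2$ we have $q\ge M/4-C$, with $C$ independent of $M$. We fix $M$, independent of $n$ and the keys, so that $q\ge1$ there. Assumption 2 now follows from \eqref{e:term}, \eqref{e:phases}, \eqref{e:Uw}, \eqref{e:Ur}, \eqref{e:env} and \eqref{e:close}, because the derivatives of $\alpha$ and $\eta$ are bounded independently of $\tau$.

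In the reset phase and in the terminal region, the moving components of $\hat x$ travel along a segment toward $0$. In the write phase, $w'$ travels along a segment toward $\Phi_j(w,y)$. By \eqref{e:into} and \eqref{e:dist}, the closed loop therefore leaves invariant both $\Omega$ and the set
\[
\Omega_0=[0,\theta_n-1]\times\mathcal Z_0\times\mathcal Z_0\times\mathcal Y_0 .
\]
The set $\Omega_0$ contains $[0,x_*]$ and has distance at least $1$ from $\partial\Omega$. Every trajectory enters the region $\theta\le1/2$ within time $\theta_n+1\le Cn^2$. In that region $|x|\le C$ and $\dot x=-x$. This proves Assumption 1 and the first two parts of Assumption 3.

Between any two clock values in one phase, or in the terminal region, the closed-loop map of $\hat x$ has derivative at most $C$. This is clear for the linear contractions. In the write phase it follows from the bound on $D\Phi_j$, and in the control phase from the formula $y(t)=y^*+G(\sigma-t)p$. There are $3n$ phases, and the clock does not depend on $\hat x$. So $\|\partial_{\hat x}\varphi_t\|\le C^n$. For $\theta\ge1/2$, the identity $D\varphi_t(x)F(x)=F(\varphi_t(x))$ and the bound $v\ge1/2$ give the same estimate for $\partial_\theta\varphi_t$, after enlarging $C$. For $\theta<1/2$ we have $D\varphi_t=e^{-t}I$. Hence we may take $\kappa=C^n$.

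\medskip
\emph{Fourthly, we determine what a correct answer reveals.} At $x_*$ we have $i=0$, $\psi_0=1$, $s=s_{L/2}$, $W_n=-\varsigma\rho$ and $G={\rm diag}(1,\dots,1,\frac12)$. With $Q_n$ in place of $\tilde Q_n$, the solution of \eqref{e:imp} is
\[
y^*=2(I_m+G)^{-1}Gs,\qquad p=-2(I_m+G)^{-1}s .
\]
Indeed, this $y^*$ satisfies $y^*\cdot s\ge2/3$, so $\beta_3(c)=1$ nearby. By \eqref{e:fix} and \eqref{e:close}, the true $y^*$ and $p$ differ from these vectors by $O(2^{-n})$. Every coordinate of $s$ has square $1/m$. Substitution in \eqref{e:Uc} therefore gives
\begin{equation}\label{e:ans}
\begin{aligned}
V(x_*)&=V_*-\varsigma\rho+O(2^{-n}),\\
u_{\rm opt}(x_*)&=\tfrac43\,b(\tfrac12)\,(s_{L/2}\cdot e_m)+O(2^{-n}).
\end{aligned}
\end{equation}
Here $V_*=M\int_0^{\theta_*}v+\frac1{3m}$, where $\theta_*$ is the clock value of $x_*$. This number does not depend on the keys. Formula \eqref{e:ans} gives the bound on the modulus in (ii).

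Let $u$ be an admissible control starting from $x_*$. The current control phase ends at time $t_1=m-\frac12$, and at that time $y$ equals
\[
y_1=\int_0^{t_1}\gamma(t_1-t)u(t)\,dt.
\]
This vector is determined by $u$ alone. Completing the square gives $\frac12\int_0^{t_1}u^2+p\cdot y_1\ge-\frac12p^TGp$. Moreover $D_y^2\tilde Q_n\ge\frac12I_m$ and $y^*=-Gp$. Applying Lemma \ref{l:graph} from time $t_1$ on, we obtain
\[
J(x_*,u)-V(x_*)\ge\frac12\int_0^{t_1}u^2+\tilde Q_n(y_1)-\tilde Q_n(y^*)-\frac12p^TGp\ge\frac14|y_1-y^*|^2 .
\]
If the left side is at most $\varepsilon_0\le1/100$, then $|y_1-y^*|\le1/5$, and so $y_1\cdot s_{L/2}>0$.

Consequently, a correct output has the following property.
\begin{enumerate}
\item[(P)] In task (i), the output minus $V_*$ has the sign $-\varsigma$. In task (ii), the output is the sign of $s_{L/2}\cdot e_m$. In task (iii), $y_1\cdot s_{L/2}>0$.
\end{enumerate}

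\medskip
\emph{Finally, we count the queries.} Let $k^0,k^1$ be the first components of the two registers of $x\in\Omega$. We say that $x$ \emph{touches} an index $i<L$ if
\[
\max\{|k^0\cdot s_i|,\ |k^1\cdot s_i|,\ |y\cdot s_i|\}\ge\rho/2 .
\]
We claim that the germ of $(f,g,q)$ at $x$ is determined by $x$ and by the list of the triples $(i,s_i,s_{i+1})$ for which $x$ touches $i$.

Indeed, the keys enter the data only through $W_0$, $\Phi_j$ and $E_j$. If $i$ is not touched, then $\chi_i,\psi_i,\omega_i$ vanish near $k^0$ and $k^1$. The term of $W_0$ with index $i$ involves only $s_i$ and $s_{i+1}$. Formula \eqref{e:Phi} involves only $s_i$ and $s_{i+2^{j-1}}$. If the index $i+2^{j-1}<L$ is not touched, then $|c|<\rho/2$ near $x$, and \eqref{e:Phi} reduces to
\[
\Phi_j=\omega_i(k)\,(s_i,\,y,\,\psi_i(k)),\qquad E_j=\frac12|y|^2+\psi_i(k)^2 ,
\]
which involves only $s_i$. This proves the claim. We fix a rule that produces the germ from $x$ and the list, and we extend it arbitrarily to lists that do not arise from the family.

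Choose $s_1,\dots,s_{L-1}\in\{\pm m^{-1/2}\}^m$ and $\varsigma\in\{\pm1\}$ independently and uniformly. Consider an algorithm that makes at most $L/2-1$ queries. In its \emph{simulated run}, the $\nu$-th query $x_\nu$ is answered by applying the rule to the touched indices $i<\nu$ only. By induction, $x_\nu$ depends only on $s_0,\dots,s_{\nu-1}$ and on the internal randomness of the algorithm. Likewise the simulated output is independent of $(s_{L/2},\varsigma)$. By symmetry, it has property (P) with probability at most $1/2$.

Let $\mathcal E$ be the event that \eqref{e:sep} fails, or that some simulated query $x_\nu$ touches an index $i\ge\nu$. For $1\le i<L$ and a vector $a$ independent of $s_i$, Hoeffding's inequality gives
\[
\mathbb P\big(|a\cdot s_i|\ge t\ \big|\ a\big)\le2\exp\big(-mt^2/(2|a|^2)\big).
\]
We apply it to the pairs of keys and to the three vectors $k^0,k^1,y$ of each query, which have norm at most $4$. This gives
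\[
\mathbb P(\mathcal E)\le L^2e^{-m/200}+3L^2e^{-m\rho^2/128}\le4\,(4e^{-2})^n\le\frac1{100}.
\]
Outside $\mathcal E$, the keys define a member of the family, and the true run coincides with the simulated one. So the probability that \eqref{e:sep} holds and the algorithm succeeds is at most $0.51$. If the algorithm succeeded with probability at least $2/3$ on every member, this probability would be at least $\frac23\cdot0.99=0.66$. Hence at least $L/2=2^{n-1}$ queries are needed. Since $5m+3\le Cn$, the theorem is proved. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:upper}}
Here $C$ depends only on $B$. Vectors made of blocks are measured by the largest Euclidean norm of a block. On the convex set $\Omega\times\{|p|\le B+1\}$ we have $\|X_H\|_2\le C$. We choose $c_0$ in \eqref{e:par} small, as required below. We then choose $C_0$ so large that $\delta=Be^{-(S-T)/B}\le r^2$. This is possible with $C_0$ depending only on $B$ and $c_0$. Then Lemma \ref{l:lin} applies, and $h\le r^2$.

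Let $\mathbf z^\xi=(z^\xi(ih))_{0\le i\le N}$. By consistency of the scheme and the bound $|\varphi_S(\xi)|\le\delta$,
\begin{equation}\label{e:cons}
\|\mathcal G_\xi(\mathbf z^\xi)\|\le C(h+\delta)\le Cr^2 .
\end{equation}

\medskip
\emph{Firstly, we invert the Newton matrix.} Let $\|\mathbf z-\mathbf z^\xi\|\le r$. By Assumption 3, all $z_i$ and their midpoints lie in the convex set above. Given a vector $\mathbf v=(v_0,\dots,v_N)$, put $\mathbf w=D\mathcal G_\xi(\mathbf z)\mathbf v$, and let $\zeta$ be the piecewise linear interpolant of $\mathbf v$. On the $i$-th interval,
\[
\dot\zeta=DX_H\Big(\frac{z_i+z_{i+1}}2\Big)\frac{v_i+v_{i+1}}2+w_i,
\]
where $w_i$ is the corresponding block of $\mathbf w$. On this interval the argument of $DX_H$ is within $C(r+h)$ of $z^\xi(t)$, and $\zeta(t)$ is within $h(C\|\mathbf v\|+\|\mathbf w\|)$ of $(v_i+v_{i+1})/2$. So the quantity $\Delta$ in Lemma \ref{l:lin} is at most $C\|\mathbf w\|+Cr\|\mathbf v\|$. Hence
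\[
\|\mathbf v\|\le C\kappa^2S^2\|\mathbf w\|+Cc_0\|\mathbf v\| .
\]
For small $c_0$, the square matrix $D\mathcal G_\xi(\mathbf z)$ is therefore invertible, and its inverse has norm at most $C\kappa^2S^2$.

\medskip
\emph{Secondly, we follow the continuation.} Let $\mathbf z^+$ be the Newton update of $\mathbf z$. By Taylor's formula and \eqref{e:cons},
\[
\|\mathbf z^+-\mathbf z^\xi\|\le C\kappa^2S^2\big(\|\mathbf z-\mathbf z^\xi\|^2+\|\mathcal G_\xi(\mathbf z^\xi)\|\big)\le Cc_0r\le r/2 .
\]
Since $F$ is bounded and $|\varphi_T(x_*)|\le B$, we have $|x_*|\le CT$. For two consecutive initial states $\xi,\xi'$ in Step 2, Assumptions 2 and 3 give
\[
\|\mathbf z^{\xi'}-\mathbf z^\xi\|\le(1+B)\kappa|x_*|/K\le r/2,
\]
provided that $C_0$ is large. The procedure starts at $\mathbf z^0=0$. By induction, every Newton step is defined, and the final vector is within $r/2$ of $\mathbf z^{x_*}$. In particular $|p_0-\nabla V(x_*)|\le\varepsilon$.

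\medskip
\emph{Finally, we estimate the cost.} Along $z^{x_*}$,
\[
V(x_*)=\int_0^S\Big(q+\frac12|g^Tp|^2\Big)dt+V(\varphi_S(x_*)).
\]
Hence $|\tilde V-V(x_*)|\le CS(r+h)+B\delta\le Cc_0\varepsilon\le\varepsilon$. The number of queries is at most
\[
1+(K+1)N\le C\kappa TSr^{-3}\le C\kappa^7S^8\varepsilon^{-3},
\]
which is the stated bound. \hfill$\Box$

\end{document}
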